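\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!70!black,citecolor=blue!70!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\normop}[1]{\lVert#1\rVert_{\textup{op}}}
\newcommand{\normf}[1]{\lVert#1\rVert_{\textup{F}}}
\newcommand{\normtr}[1]{\lVert#1\rVert_{\textup{tr}}}
\newcommand{\inprod}[2]{\langle#1,#2\rangle}
\newcommand{\Par}[1]{\left(#1\right)}
\newcommand{\lam}{\lambda}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\mg}{\mathbf{G}}
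\newcommand{\mm}{\mathbf{M}}
\newcommand{\mo}{\mathbf{O}}
\newcommand{\mw}{\mathbf{W}}
\newcommand{\mx}{\mathbf{X}}
\newcommand{\my}{\mathbf{Y}}
\newcommand{\mz}{\mathbf{Z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\tmm}{\widetilde{\mm}}
\newcommand{\te}{\tilde{e}}
\newcommand{\etabar}{\bar{\eta}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\hcalF}{\widehat{\calF}}
\newcommand{\nbatch}{n_\mathrm{batch}}
\DeclareMathOperator{\msgn}{msgn}
\newcommand{\lion}{\textsc{Lion}}
\newcommand{\lionk}{\textsc{Lion}-$\calK$}
\newcommand{\muon}{\textsc{Muon}}

\title{A Short Pathwise Proof that \muon{} Converges\\ Under Spectral Norm Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
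Decoupled weight decay turns the \muon{} optimizer into a method for minimizing the loss over a spectral norm ball. Chen, Li, and Liu~\cite{CLL25} make this precise with a convergence rate for a KKT score and a theorem on almost sure convergence to the set of KKT points. We derive both results from one deterministic inequality. Its Lyapunov function is the loss plus the momentum error, weighted by the discounted sum of the future step sizes. The proof uses no convex conjugates, martingales, or invariance principle, and it never solves the momentum recursion. It allows any initialization, any two momentum coefficients in $[0,1)$, and biased noise with only a first moment. We also show that the noise condition in the almost sure theorem of~\cite{CLL25}, which suffices for the decreasing step sizes intended there, does not suffice for arbitrary step sizes, and we give a version that does.
\end{abstract}

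\tableofcontents

\section{Introduction}\label{sec:intro}

In deep learning, the choice of optimizer affects which problem is solved as well as how fast it is solved. \muon{}~\cite{JJB24} is a clear example. It moves a weight matrix along the matrix sign of its momentum, and decoupled weight decay with coefficient $\lam$ then pulls the weights into the spectral norm ball of radius $1/\lam$.

The main theorems of Chen, Li, and Liu~\cite{CLL25} say that \muon{} also optimizes over this ball: a score measuring violation of the Karush--Kuhn--Tucker (KKT) conditions decays at an explicit rate, and the iterates approach the set of KKT points almost surely. Their argument builds on the \lionk{} Hamiltonian of~\cite{CLLL24}. The Hamiltonian controls a score formed from the momentum, a separate estimate transfers this control to the gradient, and a stochastic invariance principle is used to pass to the limit.

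In this paper, we observe that the transfer estimate makes the Hamiltonian unnecessary, and that with suitable weights it telescopes. Our contributions are as follows.

\paragraph{One inequality for both theorems.} Proposition~\ref{prop:step} is a one-step inequality that holds on every sample path, from every initial point, and for every bounded schedule. Its proof uses smoothness and the triangle inequality. Averaging it gives the deterministic and stochastic rates together (Theorem~\ref{thm:rate}).

\paragraph{Convergence without an invariance principle.} Summing the same inequality shows that the square of a penalized score converges, and its limit must be zero (Theorem~\ref{thm:path}). The only probability needed afterwards is that a nonnegative random variable with finite mean is finite almost surely (Theorem~\ref{thm:as}).

\paragraph{Two corrections.} The invariance principle of~\cite{CLL25} is false as stated, and their almost sure theorem fails for some oscillating schedules that its printed hypotheses allow. Appendix~\ref{app:counter} gives both counterexamples. Neither is needed for our proof.

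\section{Related work}\label{sec:related}

\paragraph{Weight decay and Frank--Wolfe.} The constraint induced by decoupled weight decay was identified for \lion{} in~\cite{CLLL24} and for \textsc{AdamW} in~\cite{XL24}. The KKT score is $\lam$ times the Frank--Wolfe gap, which is bounded for nonconvex losses in~\cite{Lac16} and for \lion{} in~\cite{DLL24}. The works~\cite{PXA25,SW25} treat \muon{} with weight decay as a stochastic Frank--Wolfe method with momentum, in the spirit of~\cite{MHK20}. The simplest earlier route to the rate that we know is that of Sfyraki and Wang~\cite[Theorems 2 and 3]{SW25}, who identify the two algorithms and then bound the expected gap for a constant step size and a feasible start. We use the same descent principle. Expanding the loss at the new iterate produces the score directly, with no identification step and no feasibility requirement.

\paragraph{Momentum tracking.} Two further ingredients come from Cutkosky and Mehta~\cite{CM20}: a normalized step loses at most twice the momentum error, and this error obeys a contracting recursion. See~\cite{Kov25} for general norms. The recursion is usually unrolled, and its initial, drift, and noise terms are estimated separately. For variable step sizes this produces double sums, as in~\cite[Theorem 3.1]{NI26}. Our weights replace that part of the analysis by one addition of two inequalities.

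\paragraph{Convergence of the whole sequence.} The closest work is that of Li and Tan~\cite{LT26} on Newton--Schulz \muon{} without weight decay. For exact gradients and a constant step size, they add the squared momentum error to the loss. For noisy gradients, they let the momentum coefficient tend to one, bound the expected error, and combine Tonelli's theorem with the slow variation of the gradient. The last two ideas appear in our proof as well. Other approaches restrict the set of stationary values, as in~\cite{WLSM16} for Frank--Wolfe and~\cite{LLZ26} for nonsmooth \muon{}. The device of showing that the square of the stationarity measure converges is taken from Bottou's analysis of stochastic gradient descent~\cite{Bot98}.

\section{Main results}\label{sec:results}

Let $\calF$ be a smooth loss on $\X:=\R^{n\times m}$, and fix $\lam>0$ and $\beta_1,\beta_2\in[0,1)$. Given step sizes $\eta_t>0$ and estimates $\mg_t$ of $\nabla\calF(\mx_t)$, we study \muon{} in the implicit form used in~\cite{CLL25}:
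\begin{equation}\label{eq:muon}
\begin{aligned}
\mm_{t+1}&=\beta_2\mm_t-(1-\beta_2)\mg_t,\\
\tmm_{t+1}&=\beta_1\mm_t-(1-\beta_1)\mg_t,\\
\mx_{t+1}&=\mx_t+\eta_t(\mo_{t+1}-\lam\mx_{t+1}),\qquad\mo_{t+1}:=\msgn(\tmm_{t+1}).
\end{aligned}
\end{equation}
The associated constrained problem is
\begin{equation}\label{eq:constrained}
\min_{\mx\in\ball}\calF(\mx),\qquad\ball:=\{\mx\in\X\mid\normop{\lam\mx}\leq1\}.
\end{equation}
Its KKT points are the common zeros of the KKT score and the constraint violation,
\[
\calS(\mx):=\normtr{\nabla\calF(\mx)}+\inprod{\lam\mx}{\nabla\calF(\mx)}
\qquad\text{and}\qquad
r(\mx):=\max(\normop{\lam\mx}-1,0).
\]

An error stored in $\mm_t$ enters the step of size $\eta_{t+k}$ with coefficient $\beta_1\beta_2^k$. We charge for all of these steps in advance, by setting
\begin{equation}\label{eq:lyapunov}
a_t:=\beta_1\sum_{k=0}^\infty\beta_2^k\eta_{t+k}
\qquad\text{and}\qquad
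\calV_t:=\calF(\mx_t)-\calF^\star+2a_t\normtr{\mm_t+\nabla\calF(\mx_t)},
\end{equation}
where $\calF^\star:=\inf\calF$. We also write $\etabar_t:=\eta_t+a_{t+1}$ and $\tau:=\beta_1/(1-\beta_2)$. Each step lowers $\calV_t$ by $\eta_t\calS(\mx_{t+1})$, up to second-order terms and $2\etabar_t$ times the error in $\mg_t$. This yields the two main theorems.

\begin{theorem}[Informal, see Theorem~\ref{thm:rate}]
With a constant step size $\eta=\Theta(1/\sqrt T)$ and gradient variance at most $\sigma^2/\nbatch$, we have $\min_{1\leq t\leq T}\E[\calS(\mx_t)]=O(1/\sqrt T+\sigma/\sqrt{\nbatch})$.
\end{theorem}

\begin{theorem}[Informal, see Theorems~\ref{thm:path} and~\ref{thm:as}]
Let $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, and let the noise levels $\sigma_t$ satisfy $\sum_t\etabar_t\sigma_t<\infty$. From any initial point, $\mx_t$ approaches the set of KKT points of~\eqref{eq:constrained} almost surely.
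\end{theorem}

The noise condition printed in~\cite[Theorem 6]{CLL25} is $\sum_t\eta_t\sigma_t<\infty$. It is equivalent to ours if either $\eta_t$ or $\sigma_t$ is nonincreasing. This covers decreasing step sizes, for which the result is announced in~\cite[Section 2]{CLL25}. It also covers nonmonotone step sizes with exact gradients or growing batches. If both sequences may oscillate, the printed statement is false (Proposition~\ref{prop:counter}), so some such qualification is unavoidable.

Our remaining hypotheses for \muon{} are weaker than those of~\cite{CLL25}. We do not need $\beta_1<\beta_2$, $\eta_t\leq1/\lam$, $\mx_0\in\ball$, unbiased gradients, or finite variance. The auxiliary bounds for general \lionk{} in~\cite[Theorems 3 and 4]{CLL25} are recovered in Appendix~\ref{app:lionk}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{General notation.} Put $d:=\min(n,m)$ and $\inprod{\mx}{\my}:=\textup{Tr}(\mx^\top\my)$. A singular value decomposition (SVD) is an expression $\mx=\sum_is_i\vu_i\vv_i^\top$ with $s_i\geq0$ and orthonormal families $(\vu_i)$ and $(\vv_i)$. The matrix sign is $\msgn(\mx):=\sum_{i:s_i>0}\vu_i\vv_i^\top$. A sequence converges to a set if its distance from the set tends to zero.

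\paragraph{Norms.} The nuclear, Frobenius, and spectral norms $\normtr{\cdot}$, $\normf{\cdot}$, and $\normop{\cdot}$ are the $\ell_1$, $\ell_2$, and $\ell_\infty$ norms of $(s_i)$. The following relations can be read off from an SVD.

\begin{fact}\label{fact:norms}
For all $\mx,\my\in\X$, we have $|\inprod{\mx}{\my}|\leq\normop{\mx}\normtr{\my}$ and
\[
\normop{\msgn(\mx)}\leq1,\qquad
\inprod{\msgn(\mx)}{\mx}=\normtr{\mx},\qquad
\normtr{\mx}\leq\sqrt d\,\normf{\mx}\leq d\,\normop{\mx}.
\]
\end{fact}

\subsection{Assumptions}

Throughout, $\mx_0$, $\mm_0$, and the step sizes are deterministic, and $\sup_t\eta_t<\infty$, so $a_t$ is finite.

\begin{assumption}[Smoothness]\label{assume:smooth}
$\calF^\star>-\infty$, and $\calF$ is differentiable with $\normf{\nabla\calF(\my)-\nabla\calF(\mx)}\leq L\normf{\my-\mx}$ for all $\mx,\my\in\X$.
\end{assumption}

Fact~\ref{fact:norms} turns this into~\eqref{eq:lip} below, and integrating along the segment from $\mx$ to $\my$ gives~\eqref{eq:taylor}:
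\begin{align}
\normtr{\nabla\calF(\my)-\nabla\calF(\mx)}&\leq dL\normop{\my-\mx},\label{eq:lip}\\
\calF(\my)-\calF(\mx)&\leq\inprod{\nabla\calF(\my)}{\my-\mx}+\tfrac12dL\normop{\my-\mx}^2.\label{eq:taylor}
\end{align}
Note that the gradient in~\eqref{eq:taylor} is taken at the endpoint $\my$.

\begin{assumption}[Noise level]\label{assume:noise}
There are finite constants $\sigma_t$ with $\E\normf{\mg_t-\nabla\calF(\mx_t)}\leq\sigma_t$.
\end{assumption}

By Jensen's inequality, this holds for unbiased estimates of variance at most $\sigma_t^2$, which is the setting of~\cite{CLL25}. Exact gradients correspond to $\sigma_t=0$. We write $\nu_t:=\normtr{\mg_t-\nabla\calF(\mx_t)}$, so that Assumption~\ref{assume:noise} gives $\E[\nu_t]\leq\sqrt d\,\sigma_t$.

\section{Spectral norm constraint}\label{sec:constraint}

We first record the known effect of weight decay (cf.~\cite[Proposition 1]{CLL25}) in telescoping form.

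\begin{proposition}\label{prop:ball}
Let $D:=2+r(\mx_0)$. For any matrices $\mg_t$, the iterates of~\eqref{eq:muon} satisfy
\begin{equation}\label{eq:ball}
\lam\eta_t\,r(\mx_{t+1})\leq r(\mx_t)-r(\mx_{t+1})
\qquad\text{and}\qquad
\normop{\mx_{t+1}-\mx_t}\leq D\eta_t.
\end{equation}
If $\sum_t\eta_t=\infty$, then $\mx_t$ converges to $\ball$.
\end{proposition}

\begin{proof}
Taking norms in $(1+\lam\eta_t)\mx_{t+1}=\mx_t+\eta_t\mo_{t+1}$ gives
\[
(1+\lam\eta_t)(\normop{\lam\mx_{t+1}}-1)\leq\normop{\lam\mx_t}-1.
\]
Taking positive parts proves the first inequality. In particular $r(\mx_t)$ is nonincreasing, so $\normop{\mo_{t+1}-\lam\mx_{t+1}}\leq D$, which proves the second. Finally, $\lam\sum_t\eta_tr(\mx_{t+1})\leq r(\mx_0)$, so the limit of $r(\mx_t)$ is zero when $\sum_t\eta_t=\infty$.
\end{proof}

\section{Convergence analysis of \muon{}}\label{sec:convergence}

The analysis has three parts:
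\begin{itemize}
\item Section~\ref{ssec:kkt} checks that $\calS$ and $r$ detect the KKT points.
\item Section~\ref{ssec:rate} proves the one-step inequality and averages it to obtain the rate.
\item Section~\ref{ssec:limit} sums the same inequality to obtain convergence to the KKT set.
\end{itemize}

\subsection{KKT points and the score function}\label{ssec:kkt}

We use the definition from~\cite{CLL25}, which has one multiplier for each singular value.

\begin{definition}[KKT points]
A matrix $\mx\in\ball$ is a \emph{KKT point} of~\eqref{eq:constrained} if there are an SVD $\mx=\sum_{i=1}^ds_i\vu_i\vv_i^\top$ and multipliers $\mu_i\geq0$ with $-\nabla\calF(\mx)=\sum_{i=1}^d\mu_i\vu_i\vv_i^\top$ and $\mu_i(1-\lam s_i)=0$ for all $i$.
\end{definition}

The next statement is~\cite[Proposition 2]{CLL25}; see also~\cite[Lemma 3.8]{XL24}. We prove it without subdifferential formulas.

\begin{proposition}\label{prop:kkt}
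A matrix $\mx\in\ball$ is a KKT point of~\eqref{eq:constrained} if and only if $\calS(\mx)=0$.
\end{proposition}

\begin{proof}
Any SVD $-\nabla\calF(\mx)=\sum_i\mu_i\vu_i\vv_i^\top$ expresses the score as a sum of nonnegative terms,
\[
\calS(\mx)=\sum_i\mu_i\big(1-\lam\vu_i^\top\mx\vv_i\big).
\]
At a KKT point, the SVD in the definition makes every term zero. Conversely, suppose $\calS(\mx)=0$, and keep only the terms with $\mu_i>0$. Then $\lam\vu_i^\top\mx\vv_i=1$. Since $\normop{\lam\mx}\leq1$, equality in Cauchy--Schwarz gives $\lam\mx\vv_i=\vu_i$ and $\lam\mx^\top\vu_i=\vv_i$. Hence $\mw:=\mx-\lam^{-1}\sum_i\vu_i\vv_i^\top$ satisfies $\mw\vv_i=\0$ and $\mw^\top\vu_i=\0$, so the pairs $(\vu_i,\vv_i)$ extend to an SVD of $\mx$ in which they have singular value $1/\lam$. Give the added pairs multiplier zero.
\end{proof}

\subsection{Convergence rate with deterministic or stochastic gradients}\label{ssec:rate}

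\begin{proposition}[One-step inequality]\label{prop:step}
Under Assumption~\ref{assume:smooth}, for any matrices $\mg_t$ and all $t\geq0$,
\begin{equation}\label{eq:step}
\eta_t\calS(\mx_{t+1})\leq\calV_t-\calV_{t+1}+\tfrac12dLD^2\eta_t^2+2\etabar_t(\nu_t+dLD\eta_t).
\end{equation}
\end{proposition}

\begin{proof}
Let $e_t:=\normtr{\mm_t+\nabla\calF(\mx_t)}$, $\te_t:=\normtr{\tmm_t+\nabla\calF(\mx_t)}$, and $\delta_t:=\nu_t+dLD\eta_t$. For $\beta\in[0,1]$, the matrix $\beta\mm_t-(1-\beta)\mg_t$ is within $\beta e_t+(1-\beta)\nu_t$ of $-\nabla\calF(\mx_t)$ in nuclear norm. By~\eqref{eq:lip} and~\eqref{eq:ball}, the gradient moves by at most $dLD\eta_t$ during the step. Therefore
\begin{equation}\label{eq:error}
\te_{t+1}\leq\beta_1e_t+\delta_t\qquad\text{and}\qquad e_{t+1}\leq\beta_2e_t+\delta_t.
\end{equation}
Add these with weights $\eta_t$ and $a_{t+1}$. Since $\beta_1\eta_t+\beta_2a_{t+1}=a_t$, we get
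\begin{equation}\label{eq:telescope}
\eta_t\te_{t+1}+a_{t+1}e_{t+1}\leq a_te_t+\etabar_t\delta_t.
\end{equation}
Next, Fact~\ref{fact:norms} and the triangle inequality give
\[
\inprod{\nabla\calF(\mx_{t+1})}{\mo_{t+1}}\leq\te_{t+1}-\normtr{\tmm_{t+1}}\leq2\te_{t+1}-\normtr{\nabla\calF(\mx_{t+1})}.
\]
Substituting $\mx_{t+1}-\mx_t=\eta_t(\mo_{t+1}-\lam\mx_{t+1})$ into~\eqref{eq:taylor} thus yields
\[
\calF(\mx_{t+1})-\calF(\mx_t)\leq-\eta_t\calS(\mx_{t+1})+2\eta_t\te_{t+1}+\tfrac12dLD^2\eta_t^2.
\]
Adding twice~\eqref{eq:telescope} cancels $\te_{t+1}$ and leaves~\eqref{eq:step}.
\end{proof}

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{assume:smooth} and~\ref{assume:noise}, let $\eta_t=\eta$ and $\sigma_t=\sigma/\sqrt{\nbatch}$ for all $t$. Then for all $T\geq1$,
\begin{align*}
\frac1T\sum_{t=1}^T\E[\calS(\mx_t)]
&\leq\frac{\calF(\mx_0)-\calF^\star}{\eta T}+\frac{2\tau\normtr{\mm_0+\nabla\calF(\mx_0)}}{T}\\
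&\quad+\frac{dLD^2\eta}{2}+2(1+\tau)\Par{dLD\eta+\frac{\sqrt d\,\sigma}{\sqrt{\nbatch}}}.
\end{align*}
In particular, $\eta=\Theta(1/\sqrt T)$ gives $\min_{1\leq t\leq T}\E[\calS(\mx_t)]=O(1/\sqrt T+\sigma/\sqrt{\nbatch})$.
\end{theorem}

\begin{proof}
Here $a_t=\tau\eta$ and $\etabar_t=(1+\tau)\eta$. Sum~\eqref{eq:step} over $0\leq t<T$, use $\calV_T\geq0$, divide by $\eta T$, and take expectations.
\end{proof}

\begin{remark}
If $\mx_0\in\ball$, then $D=2$ and every $\calS(\mx_t)$ is nonnegative. The coefficient of $\eta$ is then $(6+4\tau)dL$, as in~\cite{CLL25}, and the coefficient of $\sigma$ is less than half of the one obtained there.
\end{remark}

\subsection{Convergence to the set of KKT points}\label{ssec:limit}

We first treat a single trajectory.

\begin{theorem}\label{thm:path}
Under Assumption~\ref{assume:smooth}, let $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, and let $\mg_t$ be any matrices for which $\sum_t\etabar_t\nu_t<\infty$. Then $\mx_t$ converges to the set of KKT points of~\eqref{eq:constrained}.
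\end{theorem}

\begin{proof}
By~\eqref{eq:ball}, the iterates stay in the compact set $\D:=\{\mx\mid r(\mx)\leq r(\mx_0)\}$. Define
\[
B:=\max_{\mx\in\D}\normtr{\nabla\calF(\mx)},\qquad\calR:=\calS+(B+1)r,\qquad R_t:=\calR(\mx_t).
\]
On $\D$, Fact~\ref{fact:norms} gives $\calS\geq-Br$, so $\calR\geq r\geq0$. By Proposition~\ref{prop:kkt}, the zeros of $\calR$ in $\D$ are exactly the KKT points. Since $\calR$ is continuous and $\D$ is compact, it suffices to show that $R_t\to0$.

Cauchy--Schwarz gives $\sum_t\eta_t\eta_{t+k}\leq\sum_t\eta_t^2$ for each $k$, and hence $\sum_t\eta_t\etabar_t\leq(1+\tau)\sum_t\eta_t^2$. The last two terms of~\eqref{eq:step} are therefore summable. Summing~\eqref{eq:step} and the first inequality of~\eqref{eq:ball}, and using $\calV_t\geq0$ and $r\geq0$, we obtain
\begin{equation}\label{eq:summable}
\sum_{t=0}^\infty\eta_tR_{t+1}<\infty.
\end{equation}
The gradient is bounded and Lipschitz on $\D$, so $\calR$ is Lipschitz on $\D$. By~\eqref{eq:ball}, there is then a constant $C$ with $|R_{t+1}-R_t|\leq C\eta_t$, and
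\[
R_{t+1}^2-R_t^2\leq2R_{t+1}(R_{t+1}-R_t)\leq2C\eta_tR_{t+1}.
\]
Thus the nonnegative sequence $R_t^2+2C\sum_{s\geq t}\eta_sR_{s+1}$ is nonincreasing, and $R_t$ converges. Its limit is zero by~\eqref{eq:summable} and $\sum_t\eta_t=\infty$.
\end{proof}

\begin{theorem}\label{thm:as}
Under Assumptions~\ref{assume:smooth} and~\ref{assume:noise}, let $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Suppose that either
\begin{itemize}
\item[(a)] $\sum_t\etabar_t\sigma_t<\infty$, or
\item[(b)] $\sum_t\eta_t\sigma_t<\infty$, and at least one of the sequences $(\eta_t)$ and $(\sigma_t)$ is nonincreasing.
\end{itemize}
Then, for any $\mx_0$ and $\mm_0$, the iterates $\mx_t$ converge to the set of KKT points of~\eqref{eq:constrained} almost surely.
\end{theorem}

\begin{proof}
Under (a), the nonnegative random variable $\sum_t\etabar_t\nu_t$ has finite mean. It is therefore finite almost surely, and Theorem~\ref{thm:path} applies.

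It remains to see that (b) implies (a). If $(\eta_t)$ is nonincreasing, then $\etabar_t\leq(1+\tau)\eta_t$. If $(\sigma_t)$ is nonincreasing, then $\sum_t(\sigma_t-\sigma_{t+k})\leq k\sigma_0$, so
\[
\sum_t\eta_{t+k}\sigma_t\leq\sum_t\eta_t\sigma_t+k\sigma_0\sup_t\eta_t.
\]
Multiplying by $\beta_1\beta_2^{k-1}$ and summing over $k\geq1$ gives $\sum_ta_{t+1}\sigma_t<\infty$, and (a) follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Weighting the momentum error by the steps it has yet to influence gives a Lyapunov function for \muon{} that works on every sample path, inside and outside the constraint set. Both the rate for the KKT score and convergence to the set of KKT points follow by summing its one-step inequality.

\paragraph{Limitations.} Like~\cite{CLL25}, we treat a smooth loss, the exact matrix sign, and fixed momentum coefficients, and we obtain convergence to a set rather than to a point. Because the noise is handled by the triangle inequality, the argument does not capture the variance reduction that momentum provides for unbiased gradients. That effect is what permits a fixed batch size in~\cite{PXA25,LT26}.

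\appendix

\section{Convergence rate of \texorpdfstring{\lionk{}}{Lion-K}}\label{app:lionk}

Theorems 3 and 4 of~\cite{CLL25} also bound two residuals of \lionk{}, which is~\eqref{eq:muon} with $\mo_{t+1}=\nabla\calK(\tmm_{t+1})$ for a subgradient selection $\nabla\calK$ of a convex function $\calK:\X\to\R$. These bounds follow from~\eqref{eq:error} as well.

Let $\calK^*(\my):=\sup_{\mm}(\inprod{\my}{\mm}-\calK(\mm))$. The first residual involves subgradients $\mz_t\in\partial\calK^*(\lam\mx_t)$, whose existence is presupposed here as in~\cite{CLL25}. All selections are taken to be measurable. We state the initial condition as $\calK^*(\lam\mx_0)<\infty$. This is what makes the initial Hamiltonian in~\cite{CLL25} finite, and for \muon{} it means $\mx_0\in\ball$.

\begin{theorem}
Under Assumptions~\ref{assume:smooth} and~\ref{assume:noise}, let $\eta_t=\eta=\Theta(1/\sqrt T)$ and $\sigma_t=\sigma/\sqrt{\nbatch}$. Suppose $\normop{\nabla\calK}\leq b$ on $\X$ and $\calK^*(\lam\mx_0)<\infty$. For the iterates of \lionk{}, set
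\[
\Gamma_t:=\inprod{\nabla\calK(\tmm_t)-\lam\mx_t}{\tmm_t-\mz_t},\qquad
\Delta_t:=\inprod{\nabla\calK(\tmm_t)-\nabla\calK(\mm_t)}{\tmm_t-\mm_t}.
\]
Then $\Gamma_t,\Delta_t\geq0$ and $\frac1T\sum_{t=1}^T\E[\Gamma_t+\Delta_t]=O(1/\sqrt T+\sigma/\sqrt{\nbatch})$.
\end{theorem}

\begin{proof}
Nonnegativity follows from the monotonicity of $\partial\calK$, since $\lam\mx_t\in\partial\calK(\mz_t)$. Each $\lam\mx_t$ is a convex combination of $\lam\mx_{t-1}$ and $\mo_t$, so $\normop{\mo_t-\lam\mx_t}\leq D$, where now $D:=2b+\normop{\lam\mx_0}$. The derivation of~\eqref{eq:error} applies with this $D$, and summing it gives
\[
(1-\beta_2)\sum_{t=0}^Te_t\leq e_0+\sum_{t=0}^{T-1}\delta_t
\qquad\text{and}\qquad
\sum_{t=1}^T\te_t\leq\sum_{t=0}^{T-1}(e_t+\delta_t).
\]
Hence $\frac1T\sum_{t=1}^T\E[e_t+\te_t]=O(1/T+\eta+\sigma/\sqrt{\nbatch})$. As $\Delta_t\leq2b(e_t+\te_t)$, the bound on $\Delta_t$ follows.

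For $\Gamma_t$, let $\hcalF(\mx):=\calF(\mx)+\calK^*(\lam\mx)/\lam$, which is at least $\calF^\star-\calK(\0)/\lam$. By~\eqref{eq:taylor} and the subgradient inequality for $\mz_t$,
\begin{align*}
\hcalF(\mx_t)-\hcalF(\mx_{t-1})
&\leq\eta\inprod{\nabla\calF(\mx_t)+\mz_t}{\mo_t-\lam\mx_t}+\tfrac12dLD^2\eta^2\\
&\leq-\eta\Gamma_t+\eta D\te_t+\tfrac12dLD^2\eta^2.
\end{align*}
Sum over $1\leq t\leq T$, divide by $\eta T$, and take expectations.
\end{proof}

\section{Counterexamples}\label{app:counter}

Noise received during a short step remains in the momentum and can steer a long step later. For this reason, the monotonicity in Theorem~\ref{thm:as}(b) cannot simply be deleted.

\begin{proposition}\label{prop:counter}
There is an instance of~\eqref{eq:muon} with a strongly convex quadratic loss, $0<\beta_1<\beta_2<1$, $\mx_0\in\ball$, and unbiased gradients of bounded variance $\sigma_t^2$, such that
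\[
\eta_t\leq\frac1\lam,\qquad\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2<\infty,\qquad\sum_t\eta_t\sigma_t<\infty,
\]
and, almost surely, $\mx_t$ does not converge to the set of KKT points.
\end{proposition}

\begin{proof}
Take $n=m=\lam=1$, $\beta_1=\frac14$, $\beta_2=\frac12$, $\mx_0=\mm_0=0$, and $\calF(x)=\frac12(x-1)^2$. The iterates stay in $\ball=[-1,1]$, where $\calS(x)=(1-x)^2$, so the only KKT point is $1$. With independent uniform signs $\xi_t$, let
\[
(\mg_t,\eta_t):=
\begin{cases}
\big(\calF'(\mx_t)+48\xi_t,\ (t+1)^{-2}\big)&\text{if $t$ is even},\\
\big(\calF'(\mx_t),\ (t+1)^{-1}\big)&\text{if $t$ is odd}.
\end{cases}
\]
This amounts to alternating between one sample and the full batch for the two losses $\calF(x)\pm48x$. The listed conditions hold, with $\sigma_t=48$ for even $t$ and $\sigma_t=0$ for odd $t$.

The momentum updates give
\[
-\tmm_{t+1}=\frac34\mg_t+\frac14\sum_{k=1}^t2^{-k}\mg_{t-k}.
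\]
For odd $t$, the most recent noise term contributes $6\xi_{t-1}$. In absolute value, the earlier noise terms contribute at most $12(2^{-3}+2^{-5}+\cdots)=2$, and the true gradients contribute at most $2$. Hence $\mo_{t+1}=-\xi_{t-1}$ for odd $t$.

It follows that $\sum_t\eta_t\mo_{t+1}$ converges almost surely. Its even terms are absolutely summable, and its odd terms are independent and centered with summable variances, so they form an almost surely convergent series by Kolmogorov's theorem. Summing the update for $\mx_t$ now shows that
\[
\sum_{t=0}^{T-1}\eta_t\mx_{t+1}=\sum_{t=0}^{T-1}\eta_t\mo_{t+1}-\mx_T
\]
is almost surely bounded in $T$. Since $\sum_t\eta_t=\infty$, this rules out $\mx_t\to1$.
\end{proof}

\begin{remark}
The invariance principle in~\cite[Section 7.4]{CLL25} concerns a bounded process $x_t$ along which a nonnegative function $V$ has drift at most $-\alpha_th(x_t)+\gamma_t$, where $h\geq0$ is lower semicontinuous, $\sum_t\alpha_t=\infty$, and $\sum_t\gamma_t<\infty$. It asserts that $h$ vanishes on the limit set. These hypotheses give only $\liminf_th(x_t)=0$. For example, let $x_t=1$ when $t$ is a perfect square and $x_t=0$ otherwise, and take $V=0$, $h(x)=|x|$, $\alpha_t=1/(t+1)$, and $\gamma_t=\alpha_tx_t$. The hypotheses hold, yet $1$ is a limit point. In Theorem~\ref{thm:path}, the bound $|R_{t+1}-R_t|\leq C\eta_t$ excludes this behavior.
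\end{remark}

\end{document}
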